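# LOWER BOUNDS FOR LINEAR REDUCTIONS TO NETWORK FLOWS, WITH APPLICATIONS TO THE HITCHCOCK AND TWO-COMMODITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Introduction.** Ford and Fulkerson **(7)** reduced several problems to the maximal-flow problem. Undirected arcs, node capacities and multiple sources required only a change of network, whereas the Hitchcock problem required a sequence of flow problems. We ask whether the sequence can be avoided, and whether the same approach can reach flows of several commodities.

The question may be made precise as follows. Let $w$ be the vector of real data of the problem to be solved. An *auxiliary problem* is a linear programme

$$\text{minimize } c(w)\cdot x\quad\text{subject to}\quad Ax=b(w),\quad x\ge 0. \tag{1}$$

Here $A$ is a fixed totally unimodular matrix of full row rank with at most $N$ columns. The entries of $b$ and $c$ are polynomials in $w$ of degree at most $D$, with arbitrary real coefficients. The *answer* to (1) is an optimal basis, together with the list of variables and reduced costs that vanish. Ties are broken by adding $e=(\epsilon,\epsilon^2,\ldots)$ to $c$ and $Ae$ to $b$, for infinitesimal $\epsilon>0$.

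A *method of degree $D$* poses at most $r$ auxiliary problems in succession. Each may depend in any way on the previous answers, and each must have an optimum whenever it is posed. The method has no other access to $w$. At the end it announces a verdict, a combinatorial solution, or a polynomial in $w$ giving the optimal value. It is *linear* if $D=1$. The numbers $r\ge1$ and $N\ge2$ may not depend on $w$, and so may not depend on the precision of the data.

We attach an exponent $\kappa$ to each of four kinds of auxiliary problem.

| Kind | Matrix $A$ | Data depending on $w$ | $\kappa$ |
|---|---|---|---|
| flow problems | node–arc incidence | $b$ only | 1 |
| Hitchcock problems | node–arc incidence | $b$ and $c$ | 2 |
| one-sided unimodular problems | totally unimodular | $b$ or $c$, not both | 3 |
| unimodular problems | totally unimodular | $b$ and $c$ | 5 |

The first kind includes all maximal-flow problems, since subdividing an arc turns its capacity into a demand. The second includes all minimal-cost flow problems.

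THEOREM 1. *A linear method that uses flow problems to decide, for all positive $n$ by $n$ cost matrices, whether the identity assignment is optimal has*

$$r\log N=\Omega(\log^2 n).$$

*This order is attained for every $r\le\log n$. The lower bound also holds for finding an optimal assignment or its cost.*

THEOREM 2. *For all large $n$ there is an acyclic two-commodity network with at most $n$ arcs such that a linear method deciding, from the capacities and demands, whether the demands can be met has*

$$r(\log N)^\kappa=\Omega(n/\log^2 n).$$

*The same holds for an undirected network with three commodities.*

THEOREM 3. *For all $D\ge1$ and large $n$ there is an acyclic two-commodity network with at most $n$ arcs, and with costs $0$ or $1$, such that a method of degree $D$ finding the least cost of meeting the demands, whenever they can be met, has*

$$r(\log N)^\kappa=\Omega(\sqrt n/\log 2D).$$

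Thus a linear reduction of the Hitchcock problem to a bounded number of maximal flows needs networks of size $n^{\Omega(\log n)}$, even if flow values may be subtracted from one another. For two commodities, a bounded number of totally unimodular problems must have size $2^{n^{\Omega(1)}}$. A linear method that keeps them to polynomial size must pose nearly $n$ of them in succession.

These results use no hypothesis from complexity theory. They concern reductions of the stated form, and are not lower bounds on running time.

**1. Known reductions and bounds.** Several auxiliary problems placed side by side form a single one. The sign of a polynomial $g(w)$ can be read from two nodes with supplies $g,-g$, joined by opposite arcs of unit cost. Once a basis is known, the flows and potentials are known linear combinations of the data of (1), and may be used in the next problem.

Hence the transformations and the primal–dual routine of **(7)** are linear methods. So is the duality between shortest chains and minimal cuts in planar networks **(6)**. So is the solution of the *undirected* two-commodity problem by two ordinary flows, the sum and the difference of the commodities **(12; 21)**. By Theorem 2, that reduction has no linear analogue of polynomial size for directed arcs or for three commodities.

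Maximal flow is complete for polynomial time **(9)**, so reductions do exist if their size may grow with the number of digits in the data. Itai **(13)** reduced linear programming to two-commodity flow, and Ding, Kyng and Zhang **(2)** did so in nearly linear time. This suggests that two commodities are harder than one, but gives no lower bound.

Mulmuley **(17)** and Mulmuley and Shah **(18)** proved lower bounds for parallel algorithms built from arithmetic and sign tests, by counting the breakpoints of parametric problems. That count does not handle a flow subroutine, which can itself have exponentially many breakpoints **(1)**. Bounds on general extended formulations **(20)** do not apply either, since our problems are already small linear programmes. Fiorini and Pashkovich **(5)** obtained exponential bounds for formulations by a single uncapacitated flow polyhedron.

Hertrich and Loho **(11)** asked for lower bounds when an optimum may be written as the difference of two linear programmes. Efficient optimization is now known to yield small formulations of that kind **(24)**. In §5 we show that they may have to be exponentially large if the two programmes are required to be totally unimodular.

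Our proofs move the data along a random path with rapidly decreasing steps, a picture suggested by the decomposition of Frank and Tardos **(8)**. The ties in any auxiliary problem disappear after $O(\log^\kappa N)$ steps, while the problem to be solved keeps a tie for longer. Lemma 2 adapts the cycle count used for isolation by Fenner, Gurjar and Thierauf **(4)**. Seymour's decomposition was used for a related count in **(10)**.

**2. Shrinking sets of columns.** Let $L$ be a subspace of $\mathbb Q^E$, where $|E|\le N$. Let $\phi$ be a linear map from $L$ to a rational vector space; we call $\phi(z)$ the *label* of $z$. For $F\subseteq E$, let $L(F)$ consist of the vectors of $L$ supported on $F$. Call $F$ *dead* if $\phi(L(F))=0$.

Consider random sets $F_0\supseteq F_1\supseteq\cdots$, with $F_k$ known at stage $k$. Suppose that, for every $g\ne0$,

$$\Pr\{g\in\phi(L(F_{k+1}))\mid\text{the history through stage }k\}\le\theta. \tag{2}$$

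LEMMA 1. *If $L$ is the space of potential differences on the arcs of a network, then $F_k$ fails to be dead with probability at most $2N((1+\theta)/2)^k$.*

*Proof.* The arcs outside $F_k$ divide the nodes into connected components, and the signed cuts around these components span $L(F_k)$. Give each component the label of its cut. Let $\nu_k$ be the number of components with nonzero label, so that $\nu_0\le2N$.

At the next stage components merge and their labels add. A new component with nonzero label either contains at least two old ones with nonzero label, or contains exactly one and inherits its label. By (2), the expected number of old components whose labels are so inherited is at most $\theta\nu_k$. Hence the conditional expectation of $\nu_{k+1}$ is at most $(1+\theta)\nu_k/2$. The set $F_k$ is dead when $\nu_k=0$. ∎

The proof also shows that $\nu_{k+1}\le\nu_k/2$ except with probability $2N\theta$. Thus the conclusion of the next lemma holds for potential differences as well.

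LEMMA 2. *If $L$ is the space of circulations of a network, then $F_k$ is dead for some fixed $k=O(\log N)$, except with probability $N^{O(1)}\theta$.*

*Proof.* Cycles may traverse arcs in either direction. Suppose that all cycles in $F_k$ of length at most $l$ have label zero, as is initially true for $l=0$. The same then holds for closed walks of length at most $l$.

On a cycle of length at most $2l+2$, mark between one and four arcs so that the paths between them have length at most $\lfloor l/2\rfloor$. Two cycles with the same sequence of marked arcs, traversed in the same directions, differ by closed walks of length at most $l$. They therefore have the same label. So these cycles have at most $(2N+1)^4$ labels.

Except with probability $(2N+1)^4\theta$, none of the nonzero ones occurs at the next stage, and we may replace $l$ by $2l+2$. Repeat until $l\ge N$. ∎

The next lemma is needed only for $\kappa=3$ and $\kappa=5$.

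LEMMA 3. *If $L$ is the kernel or row space of a totally unimodular matrix, then $F_k$ is dead for some fixed $k=O(\log^2N)$, except with probability $N^{O(1)}\theta$.*

*Proof.* Such a row space is also such a kernel, so let $L$ be the space of dependencies of a regular matroid on $E$. We use Seymour's theorem **(22)** in the tree form of Dinitz and Kortsarz **(3)**. The matroid is obtained by 1-, 2- and 3-sums from pieces of total size $N^{O(1)}$, arranged on the nodes of a tree. Each piece is graphic, cographic, or derived from $R_{10}$ and of rank at most five. Nonadjacent pieces are disjoint. Adjacent pieces share nothing, one nonloop element, or a triangle. The unshared elements form $E$.

Glue the pieces without deleting the shared elements. The result is again regular, and a regular matroid has only one rational representation up to row operations and column scaling **(19)**. We may therefore represent all elements by vectors $a_e$ so that the dependencies on $E$ form $L$. The spans of the two sides of any tree edge meet exactly in the span of the shared elements.

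Fix a subtree and a piece in it, called its centre. Let $E_0$ be the part of $E$ in the centre, and $E_i$ the part in the $i$th branch of the subtree at the centre. Let $S_i$ be the set shared by that branch and the centre. Suppose that every $F_{k_0}\cap E_i$, $i\ge1$, is dead. We claim that the part of $F_k$ in the whole subtree is dead after $O(\log N)$ further stages, except with probability $N^{O(1)}\theta$.

For $k\ge k_0$, let $U_{ik}$ be the span of $F_k\cap E_i$. Let $F'_k$ consist of $F_k\cap E_0$ and of those $e\in S_i$, for all $i$, with $a_e\in U_{ik}$. These are decreasing subsets of the centre.

The intersection of $U_{ik}$ with the span of $S_i$ is spanned by $F'_k\cap S_i$. Otherwise $S_i$ would be a triangle, and contracting $F_k\cap E_i$ would make its elements three parallel nonloops. In a binary representation these would be three equal nonzero vectors with sum zero, which is impossible.

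Label a dependency on $F'_k$ by replacing each shared $a_e$ with an expression for it in $F_k\cap E_i$, and then applying $\phi$. Since the branches are dead, the label depends neither on the expressions chosen nor on $k$. Conversely, in any dependency on the part of $F_k$ in the subtree, the terms from $E_i$ sum to a vector in the span of $S_i$. By the preceding paragraph they can be replaced by terms from $F'_k\cap S_i$, and this does not change the label.

Thus $F'_k$ has exactly the labels of the part of $F_k$ in the subtree, and it satisfies (2). Lemmas 1 and 2 prove the claim for a cographic or graphic centre. A centre of rank at most five has only $N^{O(1)}$ circuits, so one stage suffices for it.

Choose a centre of the whole tree whose branches each have at most half its nodes, and continue in the branches. There are $O(\log N)$ levels. Apply the claim level by level from the bottom, and add the probabilities of failure. ∎

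**3. The walk.** Let the data range over an open set $W$. A point of $W$ is *critical* if no single announcement is correct throughout any neighbourhood of it.

A *walk of length $T$* consists of a point $p_0\in W$ and vectors $v_1,\ldots,v_T$, produced in turn by a finite random experiment, with the following properties.

(a) Given all choices made before step $j$, any nonzero homogeneous polynomial of degree at most $D$ vanishes at $v_j$ with probability at most $\eta$. Here $\eta<1$ is an absolute constant.

(b) There is a $\rho>0$ for which the following event has probability at least $1/2$: the point $p_0+\sum t_jv_j$ is critical whenever $0<t_1\le\rho$ and $0<t_{j+1}\le\rho t_j$ for all $j$.

Fix a method and a walk. The method can pose only finitely many problems. Let $\mathcal G$ be the countable set of rational linear combinations of their data polynomials. Define $p_j=p_{j-1}+t_jv_j$, choosing $t_j$ after $v_j$ as follows.

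- It is small enough for (b), and keeps $p_j$ in $W$.
- In every basis of every problem, a basic variable or reduced cost that is nonzero at $p_{j-1}$ has the same sign at $p_j$.
- A member of $\mathcal G$ vanishes at $p_j$ only if it vanishes on the whole line $p_{j-1}+tv_j$.

The last requirement excludes only countably many values of $t_j$.

If $g\in\mathcal G$ vanishes at $p_j$, then it vanishes at $p_{j-1}$, and every homogeneous component of $g(p_{j-1}+v)$ vanishes at $v=v_j$. Hence, for nonzero $g\in\mathcal G$,

$$\Pr\{g(p_{j+m})=0\mid\text{the first }j\text{ steps}\}\le\eta^m. \tag{3}$$

Call a problem *settled* at $p_j$ if, in the basis returned there, every basic variable and every reduced cost is either positive at $p_j$ or identically zero as a polynomial. Its answer is then constant on an open set containing $p_j$ and all later points of the walk.

LEMMA 4. *Suppose that a problem is determined by the first $j_0$ steps and is posed at every $p_j$ with $j\ge j_0$. There is a $\tau=O(\log^\kappa N)$ such that, if $j_0+\tau\le T$, the problem is settled at $p_{j_0+\tau}$ with conditional probability at least $1/2$.*

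*Proof.* Write $b=Au$, with the entries of $u$ in $\mathcal G$. Let $L$ be the kernel of $A$ and $L^\perp$ its row space. Label $z\in L$ by the polynomial $z\cdot c$, and $y\in L^\perp$ by $y\cdot u$. In any basis, the reduced costs are the labels of the fundamental circuits, and the basic variables are the labels of the rows of the tableau.

For $i,j\ge j_0$, let $B(i,j)$ be the basis returned for costs $c(p_i)$ and right side $b(p_j)$. It exists because primal feasibility depends only on $b$, and dual feasibility only on $c$. Let $Y(i,j)$ be the set of columns with zero reduced cost, and $Z(i,j)$ the set with zero value. Deadness of $Y$ will refer to $L$, and that of $Z$ to $L^\perp$.

First,

$$Y(i',j)\subseteq Y(i,j),\qquad Z(i,j')\subseteq Z(i,j)\qquad(i'\ge i,\ j'\ge j). \tag{4}$$

Indeed, the reduced costs of $B(i',j)$ are nonnegative at $p_i$, since negative ones would have stayed negative. So $B(i',j)$ and $B(i,j)$ are both optimal for $c(p_i)$ and the perturbed right side. That problem is primal nondegenerate and has a unique dual optimum. The two bases therefore have the same reduced costs at $p_i$, and one that vanishes at $p_{i'}$ already vanished at $p_i$. For the second inclusion, argue in the same way with the unique primal optimum for the perturbed costs.

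The vector of reduced costs differs from $c$ by a vector in the row space, and $x$ differs from $u$ by a vector in the kernel. Hence

$$\text{the labels of }L(Y(i,j))\text{ vanish at }p_i,\text{ and those of }L^\perp(Z(i,j))\text{ at }p_j. \tag{5}$$

Suppose that $Z(i,j)$ is dead. The tableau row of a vanishing basic variable is supported on $Z(i,j)$, so that variable vanishes identically. Thus the basis stays lexicographically feasible, and

$$B(i,j')=B(i,j),\qquad Y(i,j')=Y(i,j)\qquad(j'\ge j). \tag{6}$$

If $Y(i,j)$ is dead too, the vanishing reduced costs likewise vanish identically. If moreover $i\le j$, the problem is settled at $p_j$.

Now fix $i$. By (3), (4) and (5), the sets $Z(i,i+km)$, $k=0,1,\ldots$, satisfy (2) with $\theta=\eta^m$. For a network apply Lemma 1 with $m=1$; otherwise apply Lemma 3 with $m=O(\log N)$. Given the first $i$ steps, $Z(i,i+\Delta)$ is then dead except with probability $\delta$, where $\delta$ is any prescribed inverse power of $N$. Here $\Delta=O(\log N)$ for networks, and $\Delta=O(\log^3N)$ in general. If $b$ is constant, (5) allows $\Delta=0$. If $c$ is constant, every $Y$ is dead by (5), and the proof is complete.

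For variable $c$, put $i_k=j_0+k(\Delta+m)$, with $m$ a large multiple of $\log N$. Let stage $k$ end at step $i_k+\Delta$. Define

$$F_k=Y(i_k,i_k+\Delta)$$

if $Z(i_l,i_l+\Delta)$ is dead for all $l\le k$, and let $F_k$ be empty otherwise. By (4) and (6) these sets decrease. The labels of $L(F_{k+1})$ vanish at $p_{i_{k+1}}$, which lies $m$ steps after the end of stage $k$. So (2) holds with $\theta=\eta^m$.

Take $k=O(\log N)$ from Lemma 2 for networks, and $k=O(\log^2N)$ from Lemma 3 otherwise. Except with probability $(k+1)\delta+N^{O(1)}\eta^m\le1/2$, both $Y(i_k,i_k+\Delta)$ and $Z(i_k,i_k+\Delta)$ are dead. The number of steps is $O(k(\Delta+m))$, which gives the exponents 2, 3 and 5. ∎

LEMMA 5. *If a problem has a walk of length $T$, every correct method of degree $D$ for it has $r(\log N)^\kappa=\Omega(T)$.*

*Proof.* Suppose that $T\ge8r\tau$, and consider $8r$ consecutive blocks of $\tau$ steps. If the first few problems are settled at the start of a block, the next problem is determined and is posed at all later points. By Lemma 4 it is settled within the block with conditional probability at least $1/2$.

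In $8r$ tosses of a fair coin, the chance of fewer than $r$ heads is less than $1/4$. Thus with probability greater than $3/4$, all problems posed at $p_T$ are settled there. The announcement is then constant near $p_T$, so $p_T$ is not critical. This contradicts (b). ∎

In applying Lemma 5 we may restrict the data to an affine family, since an affine substitution does not raise degrees.

**4. The Hitchcock problem.** Give the diagonal cells cost 1, and regard each other cell $ab$ as an arc of length $w_{ab}-1$. The identity assignment is optimal if and only if no directed cycle has negative length.

We shall delete arcs at random from a network of tight arcs, so that every cycle is at risk at every step and yet some directed cycle remains at the end. The *core* of a network is the set of arcs lying on directed cycles.

LEMMA 6. *Let $n$ be large and $n^{-1/8}\le\varepsilon\le1/2$. Form a network $R$ on $n$ nodes by including each directed arc independently with probability $(1+\varepsilon)/n$. There is an absolute constant $\gamma>0$ such that:*

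(i) *the expected number of cycles in the core, directed or not, with at most $\gamma\varepsilon^{-1}\ln n$ arcs is $O(n^{1/4}\log n)$;*

(ii) *with probability $1-o(1)$, deleting any set of at most $n^{1/3}$ nodes leaves a directed cycle.*

*Proof.* (i) Fix a cycle of $k\le\varepsilon^{-1}\ln n$ arcs, and condition on its presence. Call a node of the cycle a *turn* if both its arcs enter it or both leave it. If the cycle is in the core, every turn lies on a directed cycle.

Take the turns in order. Search forward from one at which both arcs enter, and backward from one at which both leave. Call a node *old* if it is on the cycle or was found by an earlier search. Stop the search when it has found $\lceil\varepsilon^{-2}\rceil$ new nodes, or when it *hits* an old node. If it ends in neither way it *fails*, and its turn lies on no directed cycle. Skip any turn that an earlier search has hit.

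No arc examined by a search is already known to be present. The search is therefore dominated by a branching process with binomial offspring of mean $1+\varepsilon$. Such a process is infinite with probability $O(\varepsilon)$, and has total size $s$ with probability $O(s^{-3/2})$. So the search finds $\lceil\varepsilon^{-2}\rceil$ new nodes with probability at most $C\varepsilon$, for a constant $C$. It makes a hit with probability $O(k\varepsilon^{-4}/n)$, which is at most $\varepsilon^2$ for large $n$.

A hit causes at most one turn to be skipped. By induction on the number $m$ of turns still to be searched, the probability that no search fails is at most $(C_1\varepsilon)^m$, where $C_1=C+2$. The expected number of cycles of $k$ arcs in the core is consequently at most

$$2(1+\varepsilon)^k\sum_m\binom km(C_1\varepsilon)^m\le2e^{(1+C_1)\varepsilon k}.$$

Take $\gamma=1/(8+8C_1)$ and sum over $k$.

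(ii) We use the depth-first argument of Krivelevich and Sudakov **(15)**. Delete a fixed set of at most $n^{1/3}$ nodes. Search depth first, testing only arcs to unvisited nodes, until $m=\lfloor\varepsilon n/8\rfloor$ nodes have been visited.

If at least $(1-\varepsilon/4)m$ nodes are finished, then at least $(1-\varepsilon/4)^2mn$ tests have given at most $m$ successes. That many tests have mean at least $(1+\varepsilon/4)m$. By Chernoff's bound this event has probability $e^{-\Omega(\varepsilon^3n)}$.

Otherwise the stack is a directed path with at least $\varepsilon m/4$ nodes. The arcs pointing backward along it are untested, and all are absent with probability $e^{-\Omega(\varepsilon^4n)}$. Since $\varepsilon^4n\ge\sqrt n$, we may sum over the $e^{O(n^{1/3}\log n)}$ deleted sets. ∎

*Proof of Theorem 1.* Put $\varepsilon_j=\frac12(1-1/\ln n)^j$. Let $T$ be the last index with $\varepsilon_T\ge n^{-1/8}$, so that $T=\Theta(\log^2n)$. Choose $R_0$ as in Lemma 6 with parameter $\varepsilon_0$. Obtain $R_{j+1}$ from $R_j$ by deleting each arc independently with probability

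$$\frac{\varepsilon_j-\varepsilon_{j+1}}{1+\varepsilon_j}\ge\frac{\varepsilon_j}{2\ln n}. \tag{7}$$

Then $R_j$ has the distribution of Lemma 6 with parameter $\varepsilon_j$.

At each time $j\ge0$, mark one node on every cycle of at most $\gamma\varepsilon_j^{-1}\ln n$ arcs in the core of $R_j$. Delete from $R_j$ all nodes marked so far, and let $\Gamma_j$ be the core of what remains. These cores decrease. The expected total number of marked nodes is $O(n^{1/4}\log^3n)$. By Markov's inequality and Lemma 6(ii), $\Gamma_T$ contains a directed cycle with probability $1-o(1)$.

Let $p_0$ be the matrix of ones, and set

$$(v_j)_{ab}=s_{ab}+\pi_a-\pi_b\qquad(a\ne b). \tag{8}$$

Here $s_{ab}=0$ on $\Gamma_j$. The other $s_{ab}$ are uniform in $\{1,2\}$ and the $\pi_a$ are uniform in $\{0,1\}$, all chosen independently and afresh at each step.

Identify a nonzero linear form $h$ with its vector of coefficients. Unless $h$ is a circulation supported on $\Gamma_{j+1}$, it has a nonzero coefficient on one of the random numbers in (8), and so vanishes at $v_{j+1}$ with probability at most $1/2$. If $h$ is a circulation supported on $\Gamma_j$, its support contains a cycle of more than $\gamma\varepsilon_j^{-1}\ln n$ arcs. By (7), that cycle survives with probability at most $e^{-\gamma/2}$. Hence (a) holds with $\eta=(1+e^{-\gamma/2})/2$.

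At the final point the lengths are, apart from potential differences, nonnegative and zero on $\Gamma_T$. The identity is therefore optimal, but ceases to be so if any cost on a directed cycle of $\Gamma_T$ is lowered. This proves (b), and Lemma 5 gives the lower bound. A method that finds an optimal assignment or its cost decides the present question with one further linear sign test.

For the upper bound put $S=\sum_a w_{aa}$, and give $ab$ the nonnegative length $w_{ab}-w_{bb}+S$, loops included. For any $l\ge n$, the identity is optimal exactly when every closed walk of $l$ arcs has length at least $lS$.

Joining networks in series takes the minimum of their flow values, and joining them in parallel takes the sum. Hence an entry of the matrix obtained by $s$ successive $(\min,+)$ squarings is the flow value of a network with $(2n)^s$ arcs. Take $s=\lceil(\log_2n)/r\rceil$, and let each auxiliary problem perform $s$ squarings. In the last one, join the networks for the diagonal entries in series with an arc of capacity $2^{rs}S$. That arc is saturated exactly when the identity is optimal. Here $r\log N=O(\log^2n)$. ∎

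**5. The two-commodity problem.** We first find a polytope with a long walk on its boundary, and then express membership in it by a network.

Let $d\ge2$ be a power of two. By Linnik's theorem **(16)** there is a prime $P\equiv1\pmod{2d}$ with $P=d^{O(1)}$. Let $\omega$ have order $2d$ modulo $P$. A polynomial $f=f_1X+\cdots+f_dX^d$ is determined modulo $P$ by its values at the even powers of $\omega$. Consider the linear map from these values to its values at the odd powers, as in a Reed–Solomon code.

By the fast Fourier transform, this map is a product of $O(\log d)$ matrices with at most two nonzero entries in each row and column. Represent their entries by integers from $0$ to $P-1$, and let $G$ be the product over the integers. Let $G_i$ be its $i$th row and $\Lambda$ its largest row sum. Let $M$ be the least multiple of $P$ exceeding $\Lambda+1$, so that $\log M=O(\log^2d)$. With $e_i$ the unit vectors, let $K$ be the convex hull of the $2d$ points

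$$a_i=e_i,\qquad a_i'=G_i-Me_i\qquad(i=1,\ldots,d). \tag{9}$$

Call $a_i$ and $a_i'$ *opposite*.

LEMMA 7. *For $D=1$, membership in $K$ has a walk of length $d/2$.*

*Proof.* Modulo $P$, the values of an affine form at the points (9) are the values of a polynomial of degree at most $d$ at the $2d$ powers of $\omega$. This polynomial is nonzero if the form is. Hence any $d+1$ of the points are affinely independent modulo $P$, and therefore over the reals.

Next, select $a_i$ for $i\in I$ and $a_i'$ for $i\notin I$, where $I$ is arbitrary. The equations

$$y_i=1\quad(i\in I),\qquad y_i=(G_i\cdot y-1)/M\quad(i\notin I)$$

define a contraction of $[-1,1]^d$ into itself, and so have a solution there. The form $y$ equals 1 at the selected points. It is less than 1 at the others, since $M>\Lambda+1$. Thus any convex combination of points (9), no two of them opposite, lies on the boundary of $K$ and is critical.

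Take $p_0=a_1$. At each step choose $a$ uniformly among the points (9) that are not opposite to $a_1$ or to an earlier choice, and put $v_j=a-a_1$. For $j\le d/2$ at least $3d/2$ points are available, and a hyperplane contains at most $d$ of them. So (a) holds with $\eta=2/3$, and (b) holds with $\rho=1/2$. ∎

The following is a version of Itai's construction **(13)** in which the dependence on the right side is explicit.

LEMMA 8. *Consider equations in variables $0\le z\le1$, each stating that a signed sum of variables equals a number $\beta$ with $|\beta|\le1$. Let there be $\sigma$ occurrences of variables in all. There is an acyclic two-commodity network with $O(\sigma)$ arcs and fixed demands, whose capacities are affine in the $\beta$'s, such that the demands can be met exactly when the equations have a solution. Each variable is the flow of the first commodity on a specified arc.*

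*Proof.* By adding and subtracting a variable, assume that each equation has terms of both signs. Give each occurrence $o$ two copies $o^+,o^-$, intended to have values $z$ and $1-z$. Form three partitions of the $2\sigma$ copies, with a prescribed sum on each block.

- The first has the blocks $\{o^+,o^-\}$, each with sum 1.
- The second has the blocks $\{o^-,\bar o^+\}$, each with sum 1, where $\bar o$ is the cyclically next occurrence of the same variable.
- The third has two blocks for each equation. If $I$ and $J$ are its positive and negative occurrences, one block consists of $o^+$ for $o\in I$ and $o^-$ for $o\in J$, with sum $|J|+\beta$. The other consists of the remaining copies of these occurrences, with sum $|I|-\beta$.

Values in $[0,1]$ having these sums correspond exactly to solutions of the equations. In each partition the prescribed sums total $\sigma$.

Make one arc for each copy and one node for each block. Join the first source to the blocks of the first partition, and the second source to those of the second. Join these blocks to the tails of their copies. Join the head of each copy to its block of the third partition, and join that block to the first sink by an arc whose capacity is its prescribed sum. Also join every head to one further node, and that node to the second sink by an arc of capacity $\sigma$. All other capacities are 1, and both demands are $\sigma$.

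If the demands are met, all copy arcs, source arcs and sink arcs are saturated. The flows of the first commodity on the copies then have the prescribed sums. Conversely, given values with those sums, let the first commodity carry them and let the second fill the copy arcs. ∎

*Proof of Theorem 2.* Let $W$ be a bounded open set containing $K$. For any $\lambda>0$, we have $w\in K$ exactly when

$$x+G^{\mathsf T}x'-Mx'=\lambda w,\qquad\sum_i(x_i+x_i')=\lambda,\qquad x,x'\ge0 \tag{10}$$

is solvable. Use the factors of $G$, and multiply by constants through repeated doubling. Then $G^{\mathsf T}x'$ and $Mx'$ are obtained by $O(d\log^2d)$ additions. Introduce a variable for the result of each addition. For small enough $\lambda$, all variables and right sides have absolute value at most 1. Lemma 8 gives a network with $O(d\log^2d)$ arcs, and Lemmas 5 and 7 give $r(\log N)^\kappa=\Omega(d)$. Choose $d$ of order $n/\log^2n$.

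For the undirected case we use a device of Vygen **(23)**. Add a third source and sink. For each intermediate node, add an arc to it from the new source with capacity equal to the total originally leaving the node. Add also an arc from it to the new sink with capacity equal to the total originally entering it. Let the third demand be the total capacity leaving the new source, which equals that entering the new sink. Capacities now balance at all intermediate nodes. If the first two demands are met, the unused capacities form a flow meeting the third.

Conversely, suppose that all three demands are met when directions are ignored. Number the nodes so that every arc increases the number, and give each arc the increase as its length. Because the capacities balance, the sum of capacity times length equals the sum of demand times the difference between the numbers of sink and source. Hence no flow can move backward. The first two commodities therefore avoid the new arcs and solve the directed problem. All the new data are affine in $w$. ∎

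COROLLARY. *For each power of two $d\ge2$ there is a polytope $Q\subset\mathbb R^d$, defined by $2d$ inequalities, with the following property. Suppose that $Q+Q_1=Q_2$ as a Minkowski sum, where $Q_i$ is an affine image of a polytope $\{x\ge0:A_ix=b_i\}$, and the $A_i$ have $N$ columns in all. If the $A_i$ are totally unimodular, then $N=2^{\Omega(d^{1/3})}$. If they are incidence matrices of networks, then $N=2^{\Omega(\sqrt d)}$.*

*Proof.* Let $Q$ be defined by $a\cdot y\le1$ for the points $a$ in (9). A recession direction satisfies $y\le0$ and $Gy\le My$, and is therefore zero because $M>\Lambda$. So $Q$ is bounded. By polarity, $w\in K$ exactly when $\max_Q w\cdot y\le1$.

This maximum is the difference of the maxima over $Q_2$ and $Q_1$. One auxiliary problem with constant right side, followed by one sign test, thus decides membership in $K$. Apply Lemmas 5 and 7 with $\kappa=3$ or $\kappa=2$. ∎

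Taking $Q_1$ to be a point gives the same bounds for ordinary totally unimodular and capacitated-flow formulations of $Q$.

**6. Nonlinear data.** Polynomials of high degree can vanish on all the points (9), so Theorem 3 needs a walk with more directions.

*Proof of Theorem 3.* Let $q=2^b$ be the least power of two with $q\ge4D$. Place $w_1,\ldots,w_d$ in $d$ registers. For $i=1,\ldots,d-1$, let $t$ be the content of register $i$, and apply to every later register the successive operations

$$y\leftarrow|y-2^lt|\qquad(l=b-1,\ldots,0). \tag{11}$$

If $y=mt+\delta$, where $m$ is odd, $0<m<q$ and $|\delta|<t$, these operations leave $|\delta|$. Only the last of them can have a zero argument.

Number the results of all $s=O(d^2b)$ operations as $y_k=|\ell_k(w,y_1,\ldots,y_{k-1})|$, and put

$$\Phi(w)=\sum_k(4q)^{s-k}y_k.$$

We claim that $\Phi(w)$ is the minimum of $\sum_k(4q)^{s-k}y_k'$ subject to $y_k'\ge\pm\ell_k(w,y')$. For a feasible $y'$ write $z=y'-y$. The coefficients of $\ell_k$ are at most $q$ in absolute value, so $z_k\ge-q\sum_{l<k}|z_l|$. Therefore $z_k\ge|z_k|-2q\sum_{l<k}|z_l|$, and

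$$\sum_k(4q)^{-k}z_k\ge\Big(1-\frac{2q}{4q-1}\Big)\sum_k(4q)^{-k}|z_k|\ge0,$$

as claimed.

With slack variables, repeated doubling, and Horner's rule for the objective, this programme takes the form of Lemma 8 with $O(d^2b^2)$ occurrences. For $w$ in a small neighbourhood $W$ of zero, the upper bounds of 1 do not exclude the optimum. Charge the first commodity unit cost on the arc representing the objective, and nothing elsewhere. The least cost is then $\Phi(w)$.

It remains to give a walk of length $d-1$ from $p_0=0$. At step $i$ choose independent uniform odd integers $m_{ik}$ between 1 and $q-1$, for $k\ne i$, and set

$$u_i=e_i+\sum_{k>i}m_{ik}e_k,\qquad v_i=u_i+\sum_{k<i}m_{ik}u_k.$$

In the basis $u_1,\ldots,u_{i-1},e_i,\ldots,e_d$, the vector $v_i$ has $i$th coordinate 1, and its other coordinates are the $m_{ik}$. A nonzero homogeneous polynomial remains nonzero when one variable is set equal to 1. By the Schwartz–Zippel inequality it vanishes at $v_i$ with probability at most $2D/q\le1/2$. This proves (a).

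Put $u_d=e_d$ and write $w=\sum_i\xi_iu_i$. At the final point $\xi_d=0$. If $\rho$ is small, $\xi_1,\ldots,\xi_{d-1}$ are positive there and decrease as fast as we please. Near this point, the $i$th round of (11), for $i<d-1$, simply subtracts $\xi_iu_i$ from the later registers. The last round leaves $|\xi_d|$.

Every operation but the very last has a nonzero argument, so its result is locally linear. Thus $\Phi$ is locally a linear function plus $|\xi_d|$, and agrees with no polynomial on any neighbourhood. This proves (b).

Lemma 5 now gives $r(\log N)^\kappa=\Omega(d)$, and we take $d$ of order $\sqrt n/\log2D$. If this would make $d<2$, the assertion is trivial. ∎
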